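\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\R{\mathbb R}
\def\HH{\mathbb H}
\def\F{\mathcal F}
\def\dB{\,d\overleftarrow B}
\def\dW{\,d\overrightarrow W}
\def\ff{\mathsf f}
\def\gs{\mathsf g}
\def\eps{\varepsilon}


\begin{document}

\title{\bf Mean-Field Backward Doubly Stochastic Differential Equations with Large Nonlocal Noise Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean-field backward doubly stochastic differential equations (MF-BDSDEs, for short) are studied when the backward noise coefficient is a contraction in the local variable $z$, while its dependence on the mean field of $Z$ may be arbitrarily large. For nonrandom Lipschitz coefficients, a solution is obtained for every square integrable terminal value. If the noise coefficient is also continuously differentiable in the mean-field variables, uniqueness is proved on a dense $G_\delta$ set of terminal values, which contains an explicit class. For random Lipschitz coefficients, unique solvability for all terminal values is established when the large interaction is linear in $Z$, through $\E Z$ or through a kernel with relatively compact range. Two examples show that uniqueness can fail for smooth nonrandom coefficients, and that for general random coefficients existence can fail exactly at the known threshold. Finally, a backward linear quadratic problem is solved as an application.
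\end{abstract}

\noindent{\bf Keywords.} Mean-field backward doubly stochastic differential equations, contraction condition, compactness, generic uniqueness.

\section{Introduction}

Pardoux--Peng \cite{PP} introduced the backward doubly stochastic differential equation (BDSDE for short)
\[
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_s\dW_s,\quad 0\le t\le T,
\]
and solved it for Lipschitz coefficients such that $g$ is a strict contraction in $z$. This restriction corresponds to the parabolicity of the associated stochastic partial differential equation (SPDE for short). The assumptions on $f$ have since been much weakened, see for example Hu--Wen--Xiong \cite{HWX} and Gao--Hu--Wen \cite{GHW}.

Mean-field backward equations go back to Buckdahn--Djehiche--Li--Peng \cite{BDLP} and Buckdahn--Li--Peng \cite{BLP}. Their doubly stochastic version (MF-BDSDE for short) is due to Wang--Zhu--Shi \cite{WZS}. With $U=(Y,Z)$ it reads
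\begin{align}\label{wzs}
Y_t=\xi&+\int_t^Tf\big(s,U_s,\E'[\theta^f(s,U_s,U_s')]\big)ds\nonumber\\
&+\int_t^Tg\big(s,U_s,\E'[\theta^g(s,U_s,U_s')]\big)\dB_s-\int_t^TZ_s\dW_s,
\end{align}
where $U'_s=U_s(\omega')$ and $\E'$ integrates over $\omega'$. Writing $\delta$ for differences, suppose that
\begin{equation}\label{lip}
\begin{split}
|\delta g|^2&\le K|\delta y|^2+\alpha_1|\delta z|^2+\alpha_2|\delta\gamma|^2,\\
|\delta\theta^g|^2&\le K(|\delta y|^2+|\delta y'|^2)+\alpha_3|\delta z|^2+\alpha_4|\delta z'|^2,
\end{split}
\end{equation}
$\gamma$ being the last argument of $g$. Theorem 3.1 of \cite{WZS} gives a unique solution for Lipschitz coefficients with
\begin{equation}\label{old}
\alpha_1+\alpha_2\alpha_3+\alpha_2\alpha_4<1.
\end{equation}
Coefficients depending on the whole law of $(Y,Z)$ were treated by Li--Xing \cite{LX}, the related nonlocal SPDEs by Buckdahn--Li--Xing \cite{BLX}, and control problems by Song--Wang \cite{SW}. In this theory, too, the constant of $g$ in $z$ and its constant in the law of $Z$ must add up to less than one, see \cite[Section 3.2]{SW}. We know of no published solvability theorem for these equations without such a restriction on the law of $Z$.

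In this paper we replace (\ref{old}) by its local part
\begin{equation}\label{new}
\alpha_1+\alpha_2\alpha_3<1,
\end{equation}
so that $\alpha_4$ is arbitrary. Under (\ref{new}) and the remaining assumptions of \cite{WZS} we prove the following, in all dimensions and without any Markovian structure.
\begin{enumerate}
\item[(i)] If $g$ and $\theta^g$ are nonrandom, (\ref{wzs}) has a solution for every $\xi\in L^2$. This is a case of Theorem \ref{T:ex}, which also allows a general, merely continuous dependence on the law, with linear growth.
\item[(ii)] Existence and uniqueness for every $\xi\in L^2$ persist when a term $k(t,\omega,\omega')z'$ of any bounded size is added to a $\theta^g$ satisfying (\ref{old}), provided $k$ does not depend on $\omega'$ or has relatively compact range in $L^2(\Omega^2)$ (Theorem \ref{T:lin}). The coefficients may be random here, and $k=0$ gives the theorem of \cite{WZS}.
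\item[(iii)] If all coefficients are nonrandom, and $g,\theta^g$ are continuous together with their derivatives in $\gamma$ and $(y',z')$, the solution is unique for all $\xi$ in a dense $G_\delta$ subset of $L^2$. This subset contains every $\xi$ whose Malliavin derivative has relatively compact range (Theorem \ref{T:gen}).
\end{enumerate}
Some additional hypotheses are unavoidable. In (iii), uniqueness may fail for particular $\xi$, even for a scalar equation with smooth bounded coefficients (Theorem \ref{T:nonu}). For general random coefficients, existence may fail as soon as (\ref{old}) becomes an equality (Theorem \ref{T:none}).

Condition (\ref{old}) comes from It\^o's formula for $|Y|^2$. We use a different estimate. On a short time interval, only the part of $g$ that depends on the increments of $W$ in that interval contributes to $Z$, and it contributes only to the part of $Z$ that depends on the increments of $B$ there. A fixed random variable hardly depends on either. Hence the contraction property is needed only modulo a finite dimensional subspace of $L^2(\Omega)$.

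Several tools are borrowed. Resampling a Brownian motion on an interval is the decoupling technique of Geiss--Ylinen \cite{GY}. Our approximation scheme is Tonelli's delay method. Compactness arguments for mean-field equations without backward noise appear in Carmona--Delarue \cite{CD} and Cheridito--Nam \cite{CN}. The identity $Z_t=D_tY_t$ is taken from \cite{PP} and El Karoui--Peng--Quenez \cite{EPQ}. The category argument is the one used by Orlicz for ordinary differential equations, see Bahlali--Mezerdi--Ouknine \cite{BMO} for backward equations.

Section \ref{S2} fixes the notation. Existence is proved in Section \ref{S3} and uniqueness in Section \ref{S4}. Section \ref{S5} contains the two counterexamples, and Section \ref{S6} treats a linear quadratic (LQ for short) problem.

\section{Preliminaries}\label{S2}

All data are functionals of two independent Brownian motions $W$ and $B$, with values in $\R^d$ and $\R^l$. We therefore work on the completed Wiener space $\Omega=C([0,T];\R^d)\times C([0,T];\R^l)$, with measure $\PP$. Put $\F_t=\F^W_t\vee\F^B_{t,T}$, where $\F^B_{t,T}$ is generated by the increments of $B$ on $[t,T]$. Let $M^2$ be the space of processes in $L^2([0,T]\times\Omega)$ which are $\F_t$-measurable for a.e.\ $t$, and $S^2$ the space of continuous such processes with $\E\sup_t|X_t|^2<\infty$. Solutions are always sought in $\mathcal S=S^2\times M^2$, and terminal values belong to $L^2(\F_T;\R^n)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and
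\[
\|X\|_I^2=\int_I\|X_t\|^2dt,\qquad \|X\|_M=\|X\|_{[0,T]}.
\]
Processes are extended by zero to $t>T$.

Let $\HH=\R^n\times\R^{n\times d}$, with elements $u=(y,z)$. Let $\mathcal P$ be the set of probability measures $\nu$ on $\Omega\times\HH$ with first marginal $\PP$ and $|\nu|^2:=\int|u|^2d\nu<\infty$. We give $\Omega$ the uniform metric truncated at $1$, and $\mathcal P$ the quadratic Wasserstein distance $\mathcal W$. Then $\mathcal P$ is complete and separable, and its subsets $\{\int|u|^4d\nu\le C\}$ are compact. For $V\in L^2(\Omega;\HH)$ let $[V]\in\mathcal P$ be the law of $(\omega,V(\omega))$. Clearly $\mathcal W([V],[\bar V])\le\|V-\bar V\|$.

By \cite[Section 1]{PP}, for $\ff,\gs\in M^2$ the equation
\begin{equation}\label{linear}
Y_t=\xi+\int_t^T\ff_sds+\int_t^T\gs_s\dB_s-\int_t^TZ_s\dW_s
\end{equation}
has a unique solution $U=\Lambda(\xi,\ff,\gs)$, and $\Lambda$ is a bounded linear map into $\mathcal S$. It\^o's formula means \cite[Lemma 1.3]{PP}, in which the second order term of the backward integral has a minus sign. We record the usual Picard estimate.

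\begin{lemma}\label{L:pic}
Let $L\ge0$ and $0\le a<1$. There are $\beta,\lambda,C>0$ and $\varrho<1$ with the following property. Let $r\in[0,T]$ and $\|U\|_*^2=\E\int_r^Te^{\beta t}(\lambda|Y_t|^2+|Z_t|^2)dt$. If $U$ solves {\rm(\ref{linear})} on $[r,T]$, where
\[
|\ff|\le\kappa+L|V|,\qquad|\gs|\le\kappa+L|y|+\sqrt a\,|z|
\]
for some $\kappa$ and $V=(y,z)$ in $M^2$, then $\|U\|_*\le\varrho\|V\|_*+C(\|\xi\|+\|\kappa\|_M)$.
\end{lemma}

{\bf Proof.} Take $\sqrt a<\varrho<1$. For some $c>0$,
\[
2|Y||\ff|+|\gs|^2\le c(|Y|^2+|y|^2+\kappa^2)+\varrho^2|z|^2.
\]
Apply It\^o's formula to $e^{\beta t}|Y_t|^2$, with $\lambda=c/\varrho^2$ and $\beta=c+\lambda$. \hfill$\Box$

\medskip
For an interval $I$, let $\Pi^W_I$ be the conditional expectation given $B$ and the increments of $W$ outside $I$. Define $\Pi^B_I$ symmetrically. Both operators preserve $\F_r$-measurability for every $r$. The operator $\Pi_I^W$ annihilates forward integrals over $I$ and commutes with backward integrals. The operator $\Pi^B_I$ annihilates backward integrals over $I$ and commutes with forward integrals. These facts are clear for step integrands and extend by isometry. Moreover,
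\begin{equation}\label{strong}
\lim_{\delta\to0}\ \sup_{|I|\le\delta}\big(\|\eta-\Pi^W_I\eta\|+\|\eta-\Pi^B_I\eta\|\big)=0,\qquad\eta\in L^2(\Omega).
\end{equation}
Indeed, if $\eta$ is a Lipschitz function of finitely many values of $(W,B)$, resampling the increments on $I$ changes it by $O(|I|^{1/2})$ in $L^2$, and such $\eta$ are dense.

The letter $\pi$ always denotes an orthogonal projection of finite rank in $L^2(\Omega;\R)$, acting entrywise on vectors and matrices. For $V=(y,z)\in L^2(\Omega;\HH)$ we put
\[
\langle V\rangle_\pi=\|y\|+\|\pi z\|.
\]

\section{The solvability of MF-BDSDEs}\label{S3}

In this section we consider the equation
\begin{equation}\label{main}
Y_t=\xi+\int_t^TF(s,U_s,[U_s])ds+\int_t^TG(s,U_s,[U_s])\dB_s-\int_t^TZ_s\dW_s,
\end{equation}
where $\Phi=(F,G):[0,T]\times\Omega\times\HH\times\mathcal P\to\R^n\times\R^{n\times l}$. If $\Phi$ depends only on the second marginal of $\nu$, this is the equation of \cite{LX}. Equation (\ref{wzs}) corresponds to
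\begin{equation}\label{form}
G(t,\omega,u,\nu)=g\Big(t,\omega,u,\int\theta^g(t,\omega,\omega',u,u')\,\nu(d\omega',du')\Big)
\end{equation}
and the analogous $F$. For (\ref{wzs}) we use the assumption of \cite{WZS}, with (\ref{new}) in place of (\ref{old}):
\begin{enumerate}
\item[(H0)] $f,g,\theta^f,\theta^g$ are measurable and uniformly Lipschitz in $(u,\gamma)$, respectively $(u,u')$. At time $t$ they are $\F_t$-, respectively $\F_t\otimes\F_t$-measurable. The processes $f(\cdot,0,0)$, $g(\cdot,0,0)$, $\E'\theta^f(\cdot,0,0)$, $\E'\theta^g(\cdot,0,0)$ belong to $M^2$, and (\ref{lip}), (\ref{new}) hold.
\end{enumerate}
For (\ref{main}) the assumptions are the following.
\begin{enumerate}
\item[(H1)] $\Phi$ is measurable, $\F_t$-measurable for fixed $(t,u,\nu)$, and continuous in $\nu$. There are $L\ge0$, $a\in[0,1)$ and $\kappa\in M^2$ such that $|\Phi(t,0,\nu)|\le\kappa_t+L|\nu|$ and
\begin{align*}
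|F(t,u,\nu)-F(t,\bar u,\nu)|&\le L|u-\bar u|,\\
|G(t,u,\nu)-G(t,\bar u,\nu)|&\le L|y-\bar y|+\sqrt a\,|z-\bar z|.
\end{align*}
\item[(H2)] For a.e.\ $t$ and all $u,R$, the set $\{\Phi(t,\cdot,u,\nu):|\nu|\le R\}$ is relatively compact in $L^2(\Omega)$.
\item[(H3)] There are $\pi$ and $b\in[0,1-a)$ such that for a.e.\ $t$ and all $V=(y,z)$, $\tilde V=(\tilde y,\tilde z)$ in $L^2(\Omega;\HH)$,
\[
\|(1-\pi)G(t,V,[\tilde V])\|\le\|\kappa_t\|+L\big(\langle V\rangle_\pi+\langle\tilde V\rangle_\pi\big)+\big(a\|z\|^2+b\|\tilde z\|^2\big)^{1/2}.
\]
\end{enumerate}

\begin{remark}\label{R1}\rm
If $\Phi$ is nonrandom, (H2) follows from (H1). If $G$ is nonrandom, (H3) follows from (H1), with $\pi=\E$ and $b=0$, because $(1-\pi)G(t,0,\nu)=0$. The same choice works whenever $G(t,0,\nu)$ is within $\kappa_t$ of a nonrandom function of $(t,\nu)$. No smallness in $\nu$ is involved.
\end{remark}

\begin{remark}\label{R2}\rm
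(H0) implies (H1) and (H2), with $a=\alpha_1+\alpha_2\alpha_3$. The bounds in (H1) follow from Jensen's inequality. For the rest, fix $(t,\omega,u)$ and consider
\[
\theta^g(t,\omega,\omega',u,u')-\theta^g(t,\omega,\omega',u,0).
\]
This function of $(\omega',u')$ is bounded by $c|u'|$, and the integral of the subtracted term does not depend on $\nu$. By the Scorza-Dragoni and Tietze theorems, the function agrees with a continuous one, obeying the same bound, outside a set $A\times\HH$ with $\PP(A)$ as small as we like. The two $\nu$-integrals differ by at most $2c\,\PP(A)^{1/2}|\nu|$. Hence (\ref{form}) is continuous for weak convergence on the weakly compact set $\{|\nu|\le R\}$. By dominated convergence this is also true with values in $L^2(\Omega)$. The same applies to $F$.
\end{remark}

\begin{theorem}\label{T:ex}
Under {\rm(H1)--(H3)}, MF-BDSDE {\rm(\ref{main})} has a solution for every $\xi\in L^2(\F_T;\R^n)$. In particular, this holds under {\rm(H1)} alone if $F,G$ are nonrandom, and it holds for {\rm(\ref{wzs})} under {\rm(H0)} if $g,\theta^g$ are nonrandom.
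\end{theorem}

The proof rests on two lemmas. The first is the estimate described in the introduction.

\begin{lemma}\label{L:key}
Let $U=\Lambda(\xi,\ff,\gs)$, $h\ge0$, $k\in L^2(0,T)$, and $a,b\ge0$ with $a+b<1$. Suppose that for a.e.\ $t$
\begin{align}
\|\ff_t\|+\|\gs_t\|&\le k_t+K(\|U_t\|+\|U_{t+h}\|),\label{k1}\\
\|(1-\pi)\gs_t\|&\le k_t+K\big(\langle U_t\rangle_\pi+\langle U_{t+h}\rangle_\pi\big)+\big(a\|Z_t\|^2+b\|Z_{t+h}\|^2\big)^{1/2}.\label{k2}
\end{align}
Then $\|U\|_{\mathcal S}\le C(\|\xi\|+\|k\|_M)$, where $C$ depends only on $K$, $a+b$, $\pi$ and $T$.
\end{lemma}

{\bf Proof.} Let $\eps\in(0,1)$. Since $\pi$ has finite rank, (\ref{strong}) gives $\delta\le\eps^2$ such that $(1-\Pi_I^W)\pi$ and $(1-\Pi_I^B)\pi$ have norm at most $\eps$ when $|I|\le\delta$. The same holds for the adjoint $\pi(1-\Pi^B_I)$. Fix such an interval $I=[s,t]$ and write
\begin{equation}\label{id}
\int_IZ_r\dW_r=Y_t-Y_s+\int_I\ff_rdr+\int_I\gs_r\dB_r.
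\end{equation}
We apply $1-\Pi^W_I$, which fixes the left side and annihilates $Y_s$. This gives
\begin{align}\label{e1}
\|Z\|_I&\le\|Y_t\|+\eps\|\ff\|_I+\|(1-\Pi^W_I)\gs\|_I\nonumber\\
&\le\|Y_t\|+\eps(\|\ff\|_I+\|\gs\|_I)+\|(1-\pi)\gs\|_I.
\end{align}
If we apply $\Pi_I^B(1-\Pi^W_I)$ to (\ref{id}), the backward integral disappears as well. Thus $\|\Pi^B_IZ\|_I\le\|Y_t\|+\eps\|\ff\|_I$, and
\begin{equation}\label{e2}
\|\pi Z\|_I\le\|Y_t\|+\eps(\|\ff\|_I+\|Z\|_I).
\end{equation}
Finally, $Y_r$ is orthogonal to $\int_r^tZ\dW$, so that
\begin{equation}\label{e3}
\sup_{r\in I}\|Y_r\|\le\|Y_t\|+\|\ff\|_I+\|\gs\|_I,\qquad\|Y\|_I\le\eps\sup_{r\in I}\|Y_r\|.
\end{equation}

Put $x=\|U\|_I$, $N=\|Y_t\|+\|U\|_{[t,T]}+\|k\|_M$ and $q=\sqrt{a+b}$. Below, $c$ depends only on $K$. Every process satisfies $\|X_{\cdot+h}\|_I^2\le\|X\|_I^2+\|X\|^2_{[t,T]}$. So (\ref{k1}) gives $\|\ff\|_I+\|\gs\|_I\le c(N+x)$. Then (\ref{e2}) and (\ref{e3}) give $\|Y\|_I+\|\pi Z\|_I\le cN+c\eps x$. By (\ref{k2}) and (\ref{e1}),
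\[
x\le\|Y\|_I+\|Z\|_I\le cN+(q+c\eps)x.
\]
Choose $\eps$ with $q+c\eps<1$. Then $x\le CN$, and $\|Y_s\|\le CN$ by (\ref{e3}). Backward induction over finitely many intervals bounds $\|U\|_M$. The bound in $\mathcal S$ follows from (\ref{k1}) and the boundedness of $\Lambda$. \hfill$\Box$

\medskip
Fix $\xi$. For a flow $\nu\in L^2(0,T;\mathcal P)$, let $U^\nu$ solve the ordinary BDSDE with coefficients $\Phi(t,u,\nu_t)$. By Lemma \ref{L:pic}, it exists and is unique, and its restriction to $[r,T]$ depends only on the restriction of $\nu$ to $[r,T]$.

\begin{lemma}\label{L:comp}
Assume {\rm(H1)} and {\rm(H2)}. Let $\nu^j$, $j\ge1$, be flows such that the functions $t\mapsto|\nu^j_t|^2$ are uniformly integrable, and put $U^j=U^{\nu^j}$. Then
\begin{enumerate}
\item[\rm(a)] the functions $t\mapsto\|U^j_t\|^2$ are uniformly integrable;
\item[\rm(b)] $\sup_j\|U^j_{\cdot+h}-U^j\|_M\to0$ as $h\downarrow0$;
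\item[\rm(c)] the flows $t\mapsto[U^j_t]$ are relatively compact in $L^2(0,T;\mathcal P)$.
\end{enumerate}
\end{lemma}

{\bf Proof.} Take increasing finite $\sigma$-fields $\mathcal G_m$ generating $\sigma(W)$, and let $P_m=\E[\,\cdot\,|\mathcal G_m\vee\F^B_{0,T}]$. Then $P_m\to1$ strongly, hence uniformly on compact subsets of $L^2(\Omega)$.

We call a sequence of processes $(X^j)$ \emph{tame} if $(|X^j|^2)$ is uniformly integrable on $[0,T]\times\Omega$ and $\sup_j\|(1-P_m)X^j\|_M\to0$. We call it \emph{simple} if, for one $m$ and one finite partition of $[0,T]$ into intervals, all $X^j$ are constant in time on these intervals, $P_mX^j=X^j$, and $\sup_{j,t}\E|X^j_t|^4<\infty$. We call it \emph{almost simple} if it can be approximated by simple sequences in the norm $\sup_j\|\cdot\|_M$. Almost simple sequences form a closed vector space. Simple sequences are tame and have properties (a)--(c), and these properties pass to the closure; for (c) use total boundedness. It therefore suffices to show that $(U^j)$ is almost simple.

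\emph{Step 1. If $(V^j)$ is tame, so is $(\Phi(t,V^j_t,\nu^j_t))$.} Uniform integrability follows from (H1). Let $\eps>0$. The variables $|P_mV^j|^2$ are uniformly integrable. Hence there are $m$ and a Borel map $Q:\HH\to\{u_1,\dots,u_N\}$ such that $\bar V^j=Q(P_mV^j)$ satisfies $\sup_j\|V^j-\bar V^j\|_M\le\eps$. Replacing $V^j$ by $\bar V^j$ changes $\Phi$ by at most $c\eps$. For $m'\ge m$,
\[
(1-P_{m'})\Phi(t,\bar V^j_t,\nu^j_t)=\sum_{i=1}^N{\bf 1}_{\{\bar V^j_t=u_i\}}(1-P_{m'})\Phi(t,u_i,\nu^j_t).
\]
The times at which $|\nu^j_t|>R$ contribute little to the norm of this process when $R$ is large, uniformly in $j$ and $m'$. For fixed $R$, (H2) and dominated convergence give
\[
\int_0^T\sup_j{\bf 1}_{\{|\nu^j_t|\le R\}}\|(1-P_{m'})\Phi(t,u_i,\nu^j_t)\|^2dt\to0,\qquad m'\to\infty.
\]
This proves Step 1.

\emph{Step 2. If $(\ff^j,\gs^j)\subset M^2$ is tame, then $(\Lambda(\xi,\ff^j,\gs^j))$ is almost simple.} Uniformly in $j$, the pair $(\ff^j,\gs^j)$ is close to a bounded truncation of $P_m(\ff^j,\gs^j)$. This truncation has the form $\sum_A{\bf 1}_A(\varphi^{j,A}_t,\sigma^{j,A}_t)$, where $A$ runs over the atoms of $\mathcal G_m$, and the coefficients are uniformly bounded and $\F^B_{t,T}$-measurable. Conditioning on $\F_t$ does not increase the error, and it replaces ${\bf 1}_A$ by
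\[
\eta_t=\PP(A|\F^W_t)=\PP(A)+\int_0^t\zeta_s\dW_s.
\]
The map $\Lambda$ is bounded and linear, and the constant sequence $\Lambda(\xi,0,0)$ is almost simple. So we need only treat $\Lambda(0,\eta\varphi^j,\eta\sigma^j)$ for a single atom. By It\^o's product rule this solution equals
\[
(S^j_t\eta_t,\ S^j_t\zeta_t),\qquad S^j_t=\int_t^T\varphi^j_sds+\int_t^T\sigma^j_s\dB_s.
\]
Here $S^j$ is independent of $W$, $S^j_T=0$, and $\E|S^j_t-S^j_s|^4\le C|t-s|^2$ for all $j$. Approximate the fixed process $(\eta,\zeta)$ in $\|\cdot\|_M$ by a step process with $\mathcal G_{m'}$-measurable values. By independence, the resulting error is small uniformly in $j$. Freezing $S^j$ on a fine partition then produces a simple sequence.

\emph{Step 3.} Start the Picard iteration for $U^j$ from zero. By Steps 1 and 2, each iterate is almost simple as a sequence in $j$. By Lemma \ref{L:pic}, the iteration converges uniformly in $j$. Hence $(U^j)$ is almost simple. \hfill$\Box$

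\medskip
{\bf Proof of Theorem \ref{T:ex}.} Let $h_j=T/j$. There is a process $U^j$ with
\[
U^j=U^{\nu^j},\qquad\nu^j_t=[U^j_{t+h_j}].
\]
Indeed, $\nu^j=[0]$ on $(T-h_j,T]$. This determines $U^j$ on that interval, hence $\nu^j$ on the preceding one, and so on. By (H1), (H3) and Lemma \ref{L:key}, the sequence $(U^j)$ is bounded in $M^2$.

We next rule out concentration in time. The functions $|\nu^j_t|^2$ are bounded in $L^1(0,T)$. By the subsequence splitting lemma \cite[Section 5.2]{AK}, along a subsequence there are sets $A_j\subset[0,T]$, of measure tending to zero, such that the functions ${\bf 1}_{A_j^c}|\nu^j|^2$ are uniformly integrable. Let $\tilde\nu^j=\nu^j$ off $A_j$ and $\tilde\nu^j=[0]$ on $A_j$. Lemma \ref{L:comp} applies to $\tilde U^j=U^{\tilde\nu^j}$.

Write $\hat U^j=U^j-\tilde U^j=\Lambda(0,\ff^j,\gs^j)$. Off $A_j$ the two flows agree, so (H1) gives (\ref{k1}) and (\ref{k2}) for $\hat U^j$, with $k_t=0$. On $A_j$,
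\[
(\ff^j_t,\gs^j_t)=\Phi(t,U^j_t,[U^j_{t+h_j}])-\Phi(t,\tilde U^j_t,[0]).
\]
Estimate the first term by (H1) and (H3), the second by (H1), and substitute $U^j=\hat U^j+\tilde U^j$. We obtain (\ref{k1}) and (\ref{k2}) for $\hat U^j$, with $h=h_j$, with $K$ independent of $j$, and with
\[
k^j_t=c\,{\bf 1}_{A_j}(t)\big(\|\kappa_t\|+\|\tilde U^j_t\|+\|\tilde U^j_{t+h_j}\|\big).
\]
By Lemma \ref{L:comp}(a), $\|k^j\|_M\to0$. Thus $\hat U^j\to0$ by Lemma \ref{L:key}.

By Lemma \ref{L:comp}(b) and (c), along a further subsequence both $[U^j_\cdot]$ and $\nu^j$ converge in $L^2(0,T;\mathcal P)$ to the same flow $\nu$. Continuity in $\nu$ and Vitali's theorem give
\[
\|\Phi(\cdot,U^\nu,\nu^j)-\Phi(\cdot,U^\nu,\nu)\|_M\to0.
\]
Lemma \ref{L:pic} now yields $U^j\to U^\nu$ in $M^2$. Hence $\nu_t=[U^\nu_t]$ for a.e.\ $t$, and $U^\nu$ solves (\ref{main}). The two particular cases follow from Remarks \ref{R1} and \ref{R2}. \hfill$\Box$

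\section{The uniqueness of solutions}\label{S4}

We now add a Lipschitz condition in the mean field, with an arbitrary constant. It is satisfied under (H0).
\begin{enumerate}
\item[(H4)] $|\Phi(t,u,[V])-\Phi(t,u,[\bar V])|\le L\|V-\bar V\|$ for all $t,u,V,\bar V$.
\end{enumerate}
A set $\mathcal K\subset L^2(\Omega;\HH)$ is called \emph{contracting} if there are $\pi$, $K$ and $q<1$ such that
\begin{equation}\label{contr}
\big\|(1-\pi)\big(G(t,V,[V])-G(t,\bar V,[\bar V])\big)\big\|\le K\langle V-\bar V\rangle_\pi+q\|z-\bar z\|
\end{equation}
for a.e.\ $t$, all $V=(y,z)\in L^2(\Omega;\HH)$ and all $\bar V=(\bar y,\bar z)\in\mathcal K$.

\begin{lemma}\label{L:ws}
Assume {\rm(H1)} and {\rm(H4)}. Let $\bar U$ solve {\rm(\ref{main})} with terminal value $\bar\xi$, and suppose that $\bar U_t$ lies in a fixed contracting set for a.e.\ $t$. Then there is $C$, depending only on this set, $\Phi$ and $T$, such that every solution $U$, with any terminal value $\xi$, satisfies
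\begin{equation}\label{stab}
\|U-\bar U\|_{\mathcal S}\le C\|\xi-\bar\xi\|.
\end{equation}
\end{lemma}

{\bf Proof.} Apply Lemma \ref{L:key} to $U-\bar U$, with $h=0$, $k=0$, and $(q^2,0)$ in place of $(a,b)$. \hfill$\Box$

\begin{theorem}\label{T:lin}
Assume {\rm(H0)}, and let
\[
\theta^g(t,\omega,\omega',u,u')=\theta_0(t,\omega,\omega',u,u')+k_t(\omega,\omega')z'.
\]
Suppose that $(g,\theta_0)$ satisfies {\rm(\ref{lip})} with constants obeying {\rm(\ref{old})}, and that the linear maps $k_t(\omega,\omega')$ are uniformly bounded. Suppose also that either $k$ does not depend on $\omega'$, or $\{k_t:t\in[0,T]\}$ is relatively compact in $L^2(\Omega^2)$. Then {\rm(\ref{wzs})} has a unique solution for every $\xi\in L^2(\F_T;\R^n)$, and the solution is Lipschitz in $\xi$.
\end{theorem}

{\bf Proof.} For every $\eps>0$ there is $\pi$ such that
\[
\sqrt{\alpha_2}\,\|\E'[k_t\eta']\|\le c\|\pi\eta\|+\eps\|\eta\|,\qquad t\in[0,T],\ \eta\in L^2(\Omega;\R^{n\times d}).
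\]
In the first case take $\pi=\E$. In the second, choose $\pi$ so that $(1-\pi)k_t$, with $\pi$ acting in $\omega'$, is small in $L^2(\Omega^2)$ uniformly in $t$, and use the Cauchy--Schwarz inequality.

Let $a_0=\alpha_1+\alpha_2\alpha_3$ and $b_0=\alpha_2\alpha_4$ be formed from the constants of $(g,\theta_0)$. The difference of two values of $G(t,V,[\tilde V])$ satisfies
\begin{align*}
\|\delta G\|&\le c\big(\|\delta y\|+\langle\delta\tilde V\rangle_\pi\big)+\big(a_0\|\delta z\|^2+b_0\|\delta\tilde z\|^2\big)^{1/2}+\eps\|\delta\tilde z\|\\
&\le c\big(\|\delta y\|+\langle\delta\tilde V\rangle_\pi\big)+\big(a\|\delta z\|^2+b\|\delta\tilde z\|^2\big)^{1/2},
\end{align*}
where $a=(1+\eps)a_0$ and $b=(1+\eps)(b_0+\eps)$. For small $\eps$ we have $a+b<1$. Comparison with $V=\tilde V=0$ gives (H3). Taking $V=\tilde V$ shows that the whole space is contracting. We conclude by Remark \ref{R2}, Theorem \ref{T:ex} and Lemma \ref{L:ws}. \hfill$\Box$

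\begin{remark}\rm
In particular, for a random Lipschitz noise coefficient $g(t,\omega,Y_t,Z_t,\E Y_t,\E Z_t)$, only the contraction in $Z_t$ is needed.
\end{remark}

We turn to large nonlinear interactions, under the following assumption.
\begin{enumerate}
\item[(H5)] $F$ and $G$ are nonrandom. For every $R$, the functions
\begin{equation}\label{quot}
\Delta(u)=\frac{G(t,u,[V])-G(t,u,[\bar V])}{\|V-\bar V\|},
\end{equation}
with $t\in[0,T]$, $V\ne\bar V$ and $\|V\|,\|\bar V\|\le R$, are equicontinuous at each $u\in\HH$.
\end{enumerate}

\begin{remark}\rm
Under (H0), assumption (H5) holds if all coefficients are nonrandom and $g$, $\theta^g$, $\partial_\gamma g$, $\partial_{u'}\theta^g$ are jointly continuous. Indeed, with $V^s=\bar V+s(V-\bar V)$ and $e=(V-\bar V)/\|V-\bar V\|$,
\[
\Delta(u)=\int_0^1\partial_\gamma g\big(t,u,\E\theta^g(t,u,V^s)\big)\,\E\big[\partial_{u'}\theta^g(t,u,V^s)e\big]ds.
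\]
Both derivatives are bounded, and uniformly continuous on compact sets. The laws of the $V^s$ are tight and $\|e\|=1$, so equicontinuity follows from the Cauchy--Schwarz inequality.
\end{remark}

\begin{lemma}\label{L:cc}
Under {\rm(H1)}, {\rm(H4)} and {\rm(H5)}, every compact set $\mathcal K\subset L^2(\Omega;\HH)$ is contracting.
\end{lemma}

{\bf Proof.} Let $\mathcal D$ be the family of all functions (\ref{quot}) with $\bar V\in\mathcal K$ and $V\ne\bar V$ arbitrary. They are bounded by $L$. Those with $\|V-\bar V\|\le1$ are equicontinuous by (H5), and the others are uniformly Lipschitz by (H1). By the Arzel\`a--Ascoli theorem, $\mathcal D$ has compact closure for locally uniform convergence. The map $(\Delta,\bar V)\mapsto\Delta(\bar V)$ is continuous from $\overline{\mathcal D}\times\mathcal K$ to $L^2(\Omega)$, by bounded convergence, so its image is compact. Given $0<\eps<1-\sqrt a$, we can therefore choose $\pi$ with $\|(1-\pi)\Delta(\bar V)\|\le\eps$ on $\mathcal D\times\mathcal K$. Since
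\[
G(t,V,[V])-G(t,\bar V,[\bar V])=G(t,V,[V])-G(t,\bar V,[V])+\|V-\bar V\|\,\Delta(\bar V),
\]
(\ref{contr}) holds with $q=\sqrt a+\eps$. \hfill$\Box$

\medskip
Let $D$ be the Malliavin derivative with respect to $W$, with domain $\mathbb D^{1,2}$. A terminal value $\xi$ is called \emph{regular} if $\xi\in\mathbb D^{1,2}$ and $D_r\xi$ lies in a fixed compact subset of $L^2(\Omega)$ for a.e.\ $r$. This is the case if $r\mapsto D_r\xi$ has one-sided limits in $L^2(\Omega)$ everywhere. Lipschitz functions of finitely many values of $W$ are regular, so regular values are dense.

\begin{lemma}\label{L:mal}
Assume {\rm(H1)}, with $F,G$ nonrandom. If $\xi$ is regular and $U$ solves {\rm(\ref{main})}, then $U_t$ lies in a fixed compact subset of $L^2(\Omega;\HH)$ for a.e.\ $t$.
\end{lemma}

{\bf Proof.} The process $U$ solves an ordinary BDSDE with the nonrandom coefficient $\Psi(t,u)=\Phi(t,u,[U_t])$. Put $\mathbb L=M^2\cap L^2(0,T;\mathbb D^{1,2})$. We use two standard facts.

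First, let $\ff,\gs\in\mathbb L$ and $(y,z)=\Lambda(\xi,\ff,\gs)$. Then $(y,z)\in\mathbb L$. Indeed, $D$ commutes with Lebesgue and backward integrals, and conditioning on $\F^W_t\vee\F^B_{0,T}$ is a contraction of $\mathbb D^{1,2}$. Also, an It\^o integral belongs to $\mathbb D^{1,2}$ exactly when its integrand belongs to $L^2(0,T;\mathbb D^{1,2})$, see \cite[Lemma 1.3.4]{N}. Differentiating (\ref{linear}), written forward in time, gives for a.e.\ $r$ and for $t\ge r$
\begin{equation}\label{der}
D^i_ry_t=z^i_r-\int_r^tD^i_r\ff_sds-\int_r^tD^i_r\gs_s\dB_s+\int_r^tD^i_rz_s\dW_s,
\end{equation}
where $z^i$ is the $i$th column of $z$. Thus $D^i_r(y,z)$ solves (\ref{linear}) on $[r,T]$ with data $D^i_r(\xi,\ff,\gs)$. It vanishes before time $r$.

Second, if $V\in\mathbb L$, then $\Psi(\cdot,V)\in\mathbb L$ and $D^i_r\Psi(t,V_t)=A_tD^i_rV_t$. Here $A_t$ is an $\F_t$-measurable linear map, independent of $r$ and $i$, which obeys the Lipschitz bounds of (H1). To see this, mollify $\Psi$ in $u$ and let $A$ be a weak-$*$ limit point of $\partial_u\Psi^\eps(t,V_t)$ in $L^\infty([0,T]\times\Omega)$. The bounds define a closed convex set and so pass to the limit, and the graph of $D$ is weakly closed.

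Let $V^m$ be the Picard iterates for $\Psi$, starting from zero. The two facts and Lemma \ref{L:pic} give
\[
\|D^i_rV^{m+1}\|_*\le\varrho\|D^i_rV^m\|_*+C\|D^i_r\xi\|\quad\text{for a.e.\ }r.
\]
Hence $(V^m)$ is bounded in $\mathbb L$, and its limit $U$ belongs to $\mathbb L$.

Now take the process $A$ associated with $V=U$. For $\zeta\in L^2(\F_T;\R^n)$, let $\Sigma\zeta$ be the first component of the solution of the linear BDSDE with coefficient $u\mapsto A_tu$ and terminal value $\zeta$. The linear map $\Sigma$ is bounded into $C([0,T];L^2(\Omega))$. By (\ref{der}) and uniqueness on $[r,T]$,
\[
Z^i_r=(\Sigma D^i_r\xi)_r\quad\text{for a.e.\ }r.
\]
Since $(\zeta,t)\mapsto(\Sigma\zeta)_t$ is continuous and $\xi$ is regular, $Z_r$ lies in a compact set for a.e.\ $r$. So does $Y_r$, which is continuous in $L^2(\Omega)$. \hfill$\Box$

\begin{theorem}\label{T:gen}
Assume {\rm(H1)}, {\rm(H4)} and {\rm(H5)}.
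\begin{enumerate}
\item[\rm(a)] For every regular $\bar\xi$, MF-BDSDE {\rm(\ref{main})} has exactly one solution $\bar U$ in $\mathcal S$. Every solution $U$, with any terminal value $\xi$, satisfies {\rm(\ref{stab})} with a constant $C=C_{\bar\xi}$.
\item[\rm(b)] There is a dense $G_\delta$ set $\mathcal O\subset L^2(\F_T;\R^n)$, containing all regular values, such that {\rm(\ref{main})} has exactly one solution for each $\xi\in\mathcal O$. If $\xi_j\to\xi\in\mathcal O$ in $L^2$, then any solutions with terminal values $\xi_j$ converge to this solution in $\mathcal S$.
\end{enumerate}
\end{theorem}

{\bf Proof.} Solutions exist by Theorem \ref{T:ex}. Part (a) follows from Lemmas \ref{L:mal}, \ref{L:cc} and \ref{L:ws}. For (b), let $\mathcal O_m$ be the union, over regular $\bar\xi$, of the open balls with centre $\bar\xi$ and radius $1/(mC_{\bar\xi})$. Put $\mathcal O=\bigcap_m\mathcal O_m$. By (a), each $\xi\in\mathcal O_m$ has a neighbourhood such that any two solutions with terminal values in it are within $2/m$ of each other. Let $m\to\infty$. \hfill$\Box$

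\section{Two counterexamples}\label{S5}

In this section $n=l=1$ and $f=0$. For $k\ge0$ put $t_k=T(1-2^{-k})$, $I_k=[t_k,t_{k+1})$ and $h_k=|I_k|$. We shall use the following observation:
\begin{equation}\label{obs}
Z,\gs\in M^2,\quad\int_0^TZ\dW=\int_0^T\gs\dB\quad\Longrightarrow\quad\Lambda(0,0,\gs)=(Y,Z)\ \text{ for some }Y.
\end{equation}
Indeed, $Y_t=\int_t^T\gs\dB-\int_t^TZ\dW$ also equals $\int_0^tZ\dW-\int_0^t\gs\dB$. It is therefore measurable for both $\F^W_T\vee\F^B_{t,T}$ and $\F^W_t\vee\F^B_{0,T}$, and hence for $\F_t$.

The first example shows that the set $\mathcal O$ in Theorem \ref{T:gen} need not be the whole space.

\begin{theorem}\label{T:nonu}
Let $d=2$ and $\eps>0$. There are smooth nonrandom functions $g(z,\gamma)$ and $\theta^g(z')$, bounded together with all their derivatives, with $\alpha_1=2\eps^2$ and $\alpha_3=0$, and there is $\xi\in\mathbb D^{1,2}$ with $\sup_r\|D_r\xi\|<\infty$, such that {\rm(\ref{wzs})} has two different solutions.
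\end{theorem}

{\bf Proof.} Let $w_k$ and $b_k$ be the increments of $W^{(2)}$ and $B$ over $I_k$, divided by $\sqrt{h_k}$, and let $w_{-1}=0$. For $t\in I_k$ define
\[
Z^{(1)}_t=w_{k-1},\qquad Z^{(2)}_t=\frac{\eps}{\sqrt2}\,b_{k+1}\,\E[\cos w_k|\F^W_t],\qquad\gs_t=\eps\sin w_{k-1}.
\]
These processes belong to $M^2$. Put $\xi=\int_0^TZ^{(1)}dW^{(1)}$. For $r\in I_k$, the two components of $D_r\xi$ are $w_{k-1}$ and $h_k^{-1/2}(W^{(1)}_{t_{k+2}}-W^{(1)}_{t_{k+1}})$, so $\|D_r\xi\|$ is bounded.

By the Clark--Ocone formula and $h_{k+1}=h_k/2$,
\[
\int_{I_k}Z^{(2)}dW^{(2)}=\eps\sqrt{h_{k+1}}\,b_{k+1}\sin w_k=\int_{I_{k+1}}\gs\dB.
\]
By (\ref{obs}), the $Z$-component of $\Lambda(\xi,0,\gs)$ is $(Z^{(1)},Z^{(2)})$. That of $\Lambda(\xi,0,0)$ is $(Z^{(1)},0)$.

For $t=t_k+\tau h_k\in I_k$, the variable $Z^{(2)}_t$ has the law of
\[
\frac\eps{\sqrt2}\,e^{-(1-\tau)/2}N_1\cos(\sqrt\tau N_2),
\]
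with $N_1,N_2$ independent standard normal variables. This expression is continuous in $\tau\in[0,1]$ and is a.s.\ nonzero for each $\tau$. So, with $\rho(x)=x^2/(1+x^2)$, we have $\gamma_0:=\inf_{t<T}\E\rho(Z^{(2)}_t)>0$. Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\gamma_0,\infty)$, and set
\[
g(z,\gamma)=\eps\sin(z^{(1)})\chi(\gamma),\qquad\theta^g(z')=\rho(z'^{(2)}).
\]
The noise coefficient equals $0$ along $\Lambda(\xi,0,0)$ and equals $\gs$ along $\Lambda(\xi,0,\gs)$. Both processes solve (\ref{wzs}). \hfill$\Box$

\medskip
For the second example we need a random variable whose forward and backward integrands both have nearly constant modulus. Write $e_I=|I|^{-1/2}{\bf 1}_I$.

\begin{lemma}\label{L:block}
Let $d=1$ and $\eps>0$, and let $I,J$ be intervals with $I$ to the left of $J$. There are $Z,\gs\in M^2$, vanishing outside $I$ and $J$ respectively, such that
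\[
\int_IZ\dW=\int_J\gs\dB,\qquad\big\||Z|-e_I\big\|_M\le\eps,\qquad\big\||\gs|-e_J\big\|_M\le\eps.
\]
\end{lemma}

{\bf Proof.} Divide $I$ and $J$ into $N$ equal pieces each, numbered from the left in $I$ and from the right in $J$. Let $w_i$ and $b_j$ be the corresponding increments of $W$ on $I$ and of $B$ on $J$, normalized to have variance one. For $\delta\in(0,1)$ define recursively
\[
k_{ij}=\delta\,{\bf 1}_{\{|R_{i,j-1}|<1,\ |C_{i-1,j}|<1\}},\qquad R_{ij}=\sum_{j'\le j}k_{ij'}b_{j'},\qquad C_{ij}=\sum_{i'\le i}k_{i'j}w_{i'}.
\]
By induction, $k_{ij}$ depends only on $w_1,\dots,w_{i-1}$ and $b_1,\dots,b_{j-1}$. Put $R_i=R_{iN}$ and $C_j=C_{Nj}$. Let $Z=|I|^{-1/2}R_i$ on the $i$th piece of $I$, and $\gs=|J|^{-1/2}C_j$ on the $j$th piece of $J$. Then $Z,\gs\in M^2$, and both integrals equal $N^{-1/2}\sum_{i,j}k_{ij}w_ib_j$. By symmetry, it remains to make $N^{-1}\sum_i\E(|R_i|-1)^2$ small. Below, $c$ denotes absolute constants.

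The martingale $j\mapsto R_{ij}$ stops when it leaves $(-1,1)$. Hence $o_i=(|R_i|-1)^+\le\max_j|k_{ij}b_j|$, and
\[
\E o_i^4\le3\delta^2\,\E\sum_jk_{ij}^2=3\delta^2\,\E R_i^2.
\]
Since $|R_i|\le1+o_i$, it follows that $\E R_i^4\le c$ and $\E o_i^4\le c\delta^2$. Likewise $\E C_j^4\le c$, and Burkholder's inequality gives $\E(\sum_ik_{ij}^2)^2\le c$.

Let $S=\sum_{i,j}k_{ij}^2$. Then
\[
\sum_iR_i^2-S=\sum_j\Big(2b_j\sum_ik_{ij}R_{i,j-1}+(b_j^2-1)\sum_ik_{ij}^2\Big)
\]
is a sum of martingale differences, and $|k_{ij}R_{i,j-1}|\le k_{ij}^2/\delta$. Therefore $\E|\sum_iR_i^2-S|\le c\sqrt N/\delta$. The same bound holds for $\sum_jC_j^2-S$.

Let $m_1$ be the number of $i$ with $|R_i|<1$, and $m_2$ the number of $j$ with $|C_j|<1$. For each such pair $(i,j)$ we have $k_{ij}=\delta$. So $\delta^2m_1m_2\le S$, and $\E S\le cN$ gives $\E\min(m_1,m_2)\le c\sqrt N/\delta$. On the other hand,
\[
\max\Big(\sum_iR_i^2,\ \sum_jC_j^2\Big)\ge N-\min(m_1,m_2).
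\]
Together these bounds give $\sum_i\E R_i^2=\E S\ge N-c\sqrt N/\delta$. Finally $(|R_i|-1)^2\le1-R_i^2+2o_i+2o_i^2$, whence
\[
\frac1N\sum_i\E(|R_i|-1)^2\le\frac c{\delta\sqrt N}+c\sqrt\delta.
\]
Take $\delta$ small and then $N$ large. \hfill$\Box$

\begin{theorem}\label{T:none}
Let $d=1$ and $\alpha\in[0,1)$. There are $\phi,\psi\in M^2$ with values in $\{-1,1\}$, and $g_0\in M^2$, such that the linear MF-BDSDE
\begin{equation}\label{bad}
Y_t=\int_t^T\Big(g_0(s)+\phi_s\big(\alpha\psi_sZ_s+(1-\alpha)\E[\psi_sZ_s]\big)\Big)\dB_s-\int_t^TZ_s\dW_s
\end{equation}
has no solution in $\mathcal S$. This equation satisfies {\rm(H0)} with $(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(\alpha,1-\alpha,0,1)$, so that $\alpha_1+\alpha_2\alpha_3+\alpha_2\alpha_4=1$.
\end{theorem}

{\bf Proof.} The last assertion follows from the convexity of the square, with $\theta^g=\psi_t(\omega')z'$. Let $Z^k,\gs^k$ be given by Lemma \ref{L:block} for $I_k$, $I_{k+1}$ and $\eps_k=2^{-k-1}$. Put $\psi={\rm sgn}\,Z^k$ on $I_k$, $\phi={\rm sgn}\,\gs^k$ on $I_{k+1}$, and $\phi=1$ on $I_0$, where ${\rm sgn}\,0=1$. Define
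\[
(\mathcal TZ)_t=\phi_t\big(\alpha\psi_tZ_t+(1-\alpha)\E[\psi_tZ_t]\big).
\]
Then $\|(\mathcal TZ)_t\|\le\|Z_t\|$.

Equation (\ref{bad}) has at most one solution. Indeed, if $g_0=0$, It\^o's formula gives $\|Y_t\|^2+\|Z\|^2_{[t,T]}=\|\mathcal TZ\|^2_{[t,T]}$, so $Y=0$. Applying $\Pi^B_I$ to (\ref{id}), we find $\Pi_I^BZ_r=0$ for a.e.\ $r\in I$ and every dyadic interval $I$. By (\ref{strong}), $Z=0$.

Suppose that (\ref{bad}) is solvable for every $g_0\in M^2$. The closed graph theorem then gives $\|Z\|_M\le C\|g_0\|_M$. Take
\[
Z=\sum_{k<N}Z^k,\qquad g_0=\sum_{k<N}\gs^k-\mathcal TZ.
\]
By (\ref{obs}), $Z$ is the second component of the solution for this $g_0$. We have
\[
\|Z^k-\psi e_{I_k}\|_M\le\eps_k,\qquad\|\gs^k-\phi e_{I_{k+1}}\|_M\le\eps_k,\qquad\mathcal T(\psi e_{I_k})=\phi e_{I_k}.
\]
The main terms in $g_0$ telescope, so that
\[
\|g_0\|_M\le\|e_{I_N}-e_{I_0}\|_M+2\sum_k\eps_k\le\sqrt2+2.
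\]
But $\|Z\|_M\ge\sqrt N-1$, which is a contradiction for large $N$. \hfill$\Box$

\begin{remark}\rm
Thus the strict inequality (\ref{old}) is optimal for the full class of random coefficients in \cite{WZS}. The example also shows that (H3) cannot be omitted from Theorem \ref{T:ex}, and that boundedness of $k$ alone does not suffice in Theorem \ref{T:lin}.
\end{remark}

\section{A mean-field backward LQ problem}\label{S6}

We apply Theorem \ref{T:lin} to the LQ problem of \cite[Section 6]{WZS}, with $n=d=l=1$. For $i=1,\dots,6$ let
\[
\mathcal A^i_t\eta=a^i_t\eta+\E'[k^i_t\eta'],
\]
where $a^i,k^i$ are bounded and measurable, $a^i_t$ is $\F_t$-measurable and $k^i_t$ is $\F_t\otimes\F_t$-measurable. The adjoint $\mathcal A^{i*}_t$ in $L^2(\Omega)$ is obtained by exchanging $\omega$ and $\omega'$ in $k^i_t$. For a control $v\in M^2$, the state and the cost are
\begin{align*}
Y_t&=\xi+\int_t^T(\mathcal A^1Y+\mathcal A^2Z+\mathcal A^3v)ds+\int_t^T(\mathcal A^4Y+\mathcal A^5Z+\mathcal A^6v)\dB_s-\int_t^TZ\dW_s,\\
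J(v)&=\frac12\E\Big[\int_0^T(MY^2+NZ^2+Rv^2)ds+QY_0^2\Big].
\end{align*}
The weights $M,N,R\in M^2$ and the $\F_0$-measurable weight $Q$ are bounded and nonnegative, and $R$ is bounded away from zero.

\begin{theorem}
Suppose that ${\rm ess\,sup}\,|a^5|<1$ and that $\{k^5_t:t\in[0,T]\}$ is relatively compact in $L^2(\Omega^2)$. Then, whatever the size of $k^5$, there is a unique optimal control. It is characterized by
\[
Rv+\mathcal A^{3*}p+\mathcal A^{6*}q=0,
\]
where $(p,q)\in\mathcal S$ is the unique solution of
\begin{align*}
p_t=QY_0&+\int_0^t(\mathcal A^{1*}p+\mathcal A^{4*}q+MY)ds\\
&+\int_0^t(\mathcal A^{2*}p+\mathcal A^{5*}q+NZ)\dW_s-\int_0^tq\dB_s.
\end{align*}
\end{theorem}

{\bf Proof.} Theorem \ref{T:lin} applies to the state equation, with $\theta_0=k^4y'$ and $k=k^5$. Reversing time as in \cite[Section 3]{WZS} exchanges the roles of $W$ and $B$, and the same theorem then applies to the equation for $(p,q)$. By the estimate in the proof of Theorem \ref{T:lin} and Lemma \ref{L:key}, the affine map $v\mapsto(Y,Z)$ is continuous. Hence $J$ is continuous, strictly convex and coercive on $M^2$. It has a unique minimizer, which is its only critical point.

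Let $(y,z)$ be the state for $\xi=0$ and a control $w$. It\^o's formula for $p_ty_t$ gives
\[
\E\Big[QY_0y_0+\int_0^T(MYy+NZz)ds\Big]=\E\int_0^T(\mathcal A^{3*}p+\mathcal A^{6*}q)w\,ds.
\]
Thus the gradient of $J$ at $v$ is $Rv+\mathcal A^{3*}p+\mathcal A^{6*}q$. \hfill$\Box$

\end{document}
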